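# A HADWIGER-TYPE THEOREM FOR UNIVERSALLY ESTIMABLE LOCAL FUNCTIONALS OF A SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown set $G\subset(0,1)^d$, $d\ge2$, is observed through independent uniform points labelled as inside or outside. We determine all real-valued, local, translation invariant functionals of $G$ that can be consistently estimated throughout one of three classes: the sets with finite boundary Minkowski content, those with boundary of finite Hausdorff measure, or those of finite perimeter. Here "local" means that the effect of modifying a set depends only on the set near the modification. In each class, the estimable functionals are exactly the sums of a constant, a multiple of the volume, and the integral of a continuous function of the normal over the reduced boundary. No continuity, measurability, positivity or growth condition is assumed. If rotation invariance is added, only constants, volume and De Giorgi's perimeter remain. In particular, the perimeter is the only local, translation invariant extension of the surface area of polyhedra that is estimable on these classes.

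**Mathematics Subject Classification.** 62G05, 62G20, 28A75, 52B45.

**Keywords and phrases.** Set estimation, universal consistency, perimeter, Minkowski content, Hadwiger's theorem.

## 1. Introduction

**The question and the data.** Let $\Omega=(0,1)^d$, $d\ge2$, and let $G\subset\Omega$ be unknown. We observe $(Z_i,Y_i)$, $i=1,\dots,n$, with $Z_i$ independent and uniform on $\Omega$ and $Y_i=\mathbb I_G(Z_i)$.

The size of the boundary of $G$ has several inequivalent definitions. Cuevas, Fraiman and Györfi [6] work with the Minkowski content, and ask whether it can be estimated consistently without any condition on the shape of $G$. Their question belongs to a wider one. Which definitions of surface area, and which geometric quantities in general, admit a universally consistent estimator?

We answer this for real-valued functionals $\Phi$ that are translation invariant and local (Definition 2.4). "Universal" refers either to the class of sets in the question of [6] or to one of two larger classes defined in Section 2.1. Theorem 3.1 shows that a consistent estimator exists if and only if
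$$
\Phi(G)=c+a\,\mu(G)+\int_{\partial^*G}f(\nu_G)\,d\mathcal H \tag{1.1}
$$
for constants $a,c$ and a continuous function $f$ on the unit sphere. Here $\mu$ is volume, $\mathcal H$ is $(d-1)$-dimensional Hausdorff measure, and $\nu_G$ is the outer normal on the reduced boundary $\partial^*G$.

Thus a statistical requirement selects De Giorgi's perimeter among all local, translation invariant notions of surface area. One consequence is that the question of [6] has a negative answer.

**Related work.** Estimators of boundary measure under shape conditions are given in [6, 7, 15, 22] for our design, and in [1, 4] for samples drawn inside $G$. García Trillos, Slepčev and von Brecht [12] prove that graph cuts estimate the perimeter with strong consistency whenever it is finite. This is the closest earlier result, and it gives the "if" part of our theorem for constant $f$. Our main contribution is the "only if" part. Negative results of other kinds concern standardness [5] and restricted families of digital algorithms [25].

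Formula (1.1) recalls two theorems on continuous valuations on convex bodies. Hadwiger [14] classified the motion invariant ones, and McMullen [21] the translation invariant ones of degree $d-1$. Knoerr [17] recently obtained Hadwiger's conclusion for measurable valuations on polytopes. For sets of finite perimeter, Ambrosio and Braides [2] obtain integral representations from semicontinuity, growth bounds and a measure property. We have none of these hypotheses, and all regularity has to be extracted from the existence of an estimator. The link between estimability and Baire's first class, which is our starting point, is classical; see Le Cam and Schwartz [18], and [8, 9] for related arguments.

**Notation.** We normalize $\mathcal H$ to agree with Lebesgue measure on hyperplanes. We write $B(A,\epsilon)=\{x:\operatorname{dist}(x,A)\le\epsilon\}$, and $\triangle$ for symmetric difference. Convergence in measure refers to the metric $\mu(E\triangle F)$. The letter $C$ denotes constants that may change from line to line. They depend only on $d$ in Section 2. In Section 3 they may also depend on the functional and on the fixed set under study.

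**Conventions on sets.** Borel sets that differ by a $\mu$-null set produce the same data, so we identify them when they are arguments of a functional. We denote by $\operatorname{spt}G$ the support of $\mu$ restricted to $G$, and we put
$$
\partial G=\{x:\ 0<\mu(G\cap B(x,r))<\mu(B(x,r))\text{ for all }r>0\}.
$$
This set is closed, and $\mathbb I_G$ is a.e. constant on each connected open set that avoids it. The boundary of a Boolean combination of sets lies in the union of their boundaries.

Every set of finite perimeter has a representative whose topological boundary is $\partial G$ ([19], Prop. 12.19). The condition of [6] that the two boundaries agree is therefore a choice of representative. We allow $G=\emptyset$. This does not affect estimability, since an estimator can return $\Phi(\emptyset)$ whenever all labels vanish.

## 2. Geometric background. Local functionals and estimators

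### 2.1. Three notions of boundary measure

The Minkowski content, when the limit exists, and the perimeter are
$$
L_0(G)=\lim_{\epsilon\to0}\frac{\mu(B(\partial G,\epsilon))}{2\epsilon},\qquad
P(G)=\sup\Big\{\int_G\operatorname{div}X:\ X\in C_c^1(\mathbb R^d;\mathbb R^d),\ |X|\le1\Big\}.
$$
Among the sets with $\operatorname{spt}G\subset\Omega$, consider the classes
$$
\mathcal G_M=\{L_0(G)\text{ exists and is finite}\},\quad
\mathcal G_H=\{\mathcal H(\partial G)<\infty\},\quad
\mathcal G_P=\{P(G)<\infty\}.
$$
The question in [6] concerns $\mathcal G_M$. Counting the grid cubes that meet $\partial G$ gives $\mathcal G_M\subset\mathcal G_H$, and $\mathcal G_H\subset\mathcal G_P$ by [3], Proposition 3.62. From now on $\mathcal G$ is any one of these three classes.

A *sheet* is the graph, in some orthonormal coordinates, of a 1-Lipschitz function on $\mathbb R^{d-1}$. A bounded set $E$ is

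- *tame* if finitely many sheets cover $\partial E$;
- *polyhedral* if finitely many hyperplanes cover $\partial E$;
- *piecewise smooth* if it is tame and $\mathcal H$-almost every point of $\partial E$ has a neighbourhood in which $\partial E$ lies in a single $C^1$ sheet. Near such a point, $E$ is one of the two sides of that sheet.

We say that $G_k\to G$ *strictly* if $G_k\to G$ in measure and $P(G_k)\to P(G)$. For functions of bounded variation, strict convergence means convergence in $L^1$ together with convergence of the total variations.

We use the following standard facts.

**(F1)** ([19], Chaps. 15–16.) Let $P(G)<\infty$. The gradient of $\mathbb I_G$ is $-\nu_G\mathcal H$ restricted to a set $\partial^*G\subset\partial G$. At $x\in\partial^*G$, the sets $(G-x)/r$ converge locally in measure to the half-space with outer normal $\nu_G(x)$. At $\mathcal H$-almost every other point, $G$ has density $0$ or $1$. Up to an $\mathcal H$-null set, $\partial^*G$ is a countable disjoint union of compact sets $K_i$, where $K_i$ lies in a $C^1$ sheet $\Gamma_i$ and $\nu_G$ is normal to $\Gamma_i$ on $K_i$. We write $P(G;A)=\mathcal H(A\cap\partial^*G)$.

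**(F2)** ([3], Chap. 3.) The perimeter is lower semicontinuous for convergence in measure, and subadditive under $\cup,\cap,\setminus,\triangle$. Bounded sets satisfy $\mu(E)\le CP(E)^{d/(d-1)}$. Let $R$ be an open cube of side $t$, or the interior of the union of two such closed cubes sharing a face. If $E$ and its complement both have measure at least $2^{-d-1}t^d$ in $R$, then $t^{d-1}\le CP(E;R)$.

**(F3)** ([11], 3.2.39.) If $A$ is a compact subset of a finite union of sheets, then $\mu(B(A,\epsilon))/2\epsilon\to\mathcal H(A)$. In particular, tame sets supported in $\Omega$ belong to $\mathcal G_M$.

**(F4)** (Kneser [16].) For compact $A$ and $\lambda\ge1$, we have $\mu(B(A,\lambda\epsilon))\le\lambda^d\mu(B(A,\epsilon))$.

**(F5)** Every $G\in\mathcal G_P$ is a strict limit of polyhedral sets supported in $\Omega$ ([19], Chap. 13). For continuous $f$ on the sphere, $v\mapsto\int f(-dDv/d|Dv|)\,d|Dv|$ is continuous under strict convergence (Reshetnyak's theorem; [3], Thm. 2.39).

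### 2.2. Three covering lemmas

Given a cubic grid of mesh $t$, let $M_tE$ be the union of the closed grid cubes more than half filled by $E$.

**Lemma 2.1.** *Let $E$ be bounded and of finite perimeter. Then $M_tE\to E$ in measure as $t\to0$, and*
$$
\operatorname{spt}(E\triangle M_tE)\subset B(\partial E,\sqrt d\,t),\qquad P(M_tE)\le CP(E).
$$
*A grid cube with a face in $\partial M_tE$ is within distance $\sqrt d\,t$ of $\partial E$.*

*Proof.* The averages of $\mathbb I_E$ over the grid cubes converge to $\mathbb I_E$ in $L^1$, which gives the convergence. On a cube that avoids $\partial E$, the two sets agree. If a face lies in $\partial M_tE$, then (F2) applies to the box formed by its two cubes, so this box meets $\partial E$. These boxes have bounded overlap, and summing over them gives the perimeter bound. □

A *dyadic system* is a translate of the usual family of dyadic cubes. A *dyadic set* is a finite union of closed cubes of the system. Part (a) below is a form of Gustin's boxing inequality [13].

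**Lemma 2.2.** *(a) A dyadic set $W$ is covered by finitely many dyadic cubes with disjoint interiors whose sides satisfy $\sum\ell_j^{d-1}\le CP(W)$.*

*(b) Let $F$ be Borel with $\mathcal H(F)<\infty$. The supremum of $\mathcal H(F\cap\bigcup Q_j)$, over finite families of cubes with $\sum\ell_j^{d-1}\le\beta$, tends to $0$ with $\beta$.*

*Proof.* (a) For each cube of $W$, take its largest dyadic ancestor in which $W$ has density greater than $2^{-d-1}$. By maximality this density is at most $1/2$, and distinct selected cubes have disjoint interiors. Apply (F2) and sum.

(b) Otherwise there are such unions $A_k$, with $\beta=2^{-k}$, for which $\inf_k\mathcal H(F\cap A_k)>0$. Since $\mathcal H(F)<\infty$, the set $F\cap\limsup A_k$ has positive measure. But $\limsup A_k$ is $\mathcal H$-null. □

To control Minkowski contents at all scales at once, we define for compact sets
$$
e(A\mid F)=\sup_{0<\epsilon\le1}\frac{\mu(B(A,\epsilon)\setminus B(F,\epsilon))}{\epsilon},\qquad e(F)=e(F\mid\emptyset).
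$$
This quantity increases with $A$, decreases with $F$, and satisfies
$$
e(A\cup A'\mid F)\le e(A\mid F)+e(A'\mid F\cup A). \tag{2.1}
$$
If $G\in\mathcal G_M$, then $e(\partial G)<\infty$.

**Lemma 2.3.** *(a) Let $Q_j$ be finitely many cubes with sides $\ell_j$, such that $\operatorname{dist}(Q_j,F)\le\sqrt d\,\ell_j$ and $\sum\ell_j^{d-1}\le\beta\le1$. Then*
$$
e\big(\textstyle\bigcup\partial Q_j\mid F\big)\le C(1+e(F))\beta^{1/d}.
$$
*(b) If compact subsets $A_\rho$ of a fixed finite union of sheets decrease to $K$ as $\rho\downarrow0$, then $e(A_\rho\mid K)\to0$.*

*Proof.* (a) Put $\theta=\beta^{1/d}$. If $\ell_j\le\theta\epsilon$, then $B(\partial Q_j,\epsilon)\subset B(F,(1+2\sqrt d\,\theta)\epsilon)$. By (F4), these cubes together add at most $C\theta e(F)\epsilon$ to the volume of $B(F,\epsilon)$. Each remaining cube adds at most $C\epsilon(\ell_j+\epsilon)^{d-1}\le C\epsilon\theta^{1-d}\ell_j^{d-1}$, and these terms sum to at most $C\theta\epsilon$.

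(b) By (F3) and (F4), the function $\epsilon\mapsto[\mu(B(A_\rho,\epsilon))-\mu(B(K,\epsilon))]/\epsilon$ extends continuously to $[0,1]$, with value $2\mathcal H(A_\rho\setminus K)$ at $0$. These functions decrease pointwise to zero. Dini's theorem makes the convergence uniform. □

### 2.3. Locality and its meaning

**Definition 2.4.** A functional $\Phi:\mathcal G\to\mathbb R$ is *local* if
$$
\Phi(E\triangle U)-\Phi(E)=\Phi(F\triangle U)-\Phi(F) \tag{2.2}
$$
whenever the four sets belong to $\mathcal G$, and $E$ and $F$ coincide in a neighbourhood of $\operatorname{spt}U$.

It is *translation invariant* if $\Phi(G+v)=\Phi(G)$ whenever both sets belong to $\mathcal G$. In that case we extend it to all translates of members of $\mathcal G$. Invariance under rigid motions is defined in the same way.

It is *estimable on $\mathcal G$* if there are statistics $T_n$ of the first $n$ observations, possibly randomized, such that $T_n\to\Phi(G)$ in probability for every $G\in\mathcal G$.

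In the situation of (2.2), every sufficiently small ball avoids $\operatorname{spt}U$ or $\operatorname{spt}(E\triangle F)$. Hence (2.2) holds for any quantity determined by the set in such a ball, and it is preserved by integrals and limits. This shows that $L_0(G)$, $\mathcal H(\partial G)$ and the functionals (1.1) are local.

### 2.4. The estimators

Let $\varphi$ be a smooth probability density supported in the unit ball, let $h=n^{-1/(d+3)}$, and put
$$
v_n(x)=\frac1{nh^d}\sum_{i=1}^nY_i\,\varphi\Big(\frac{x-Z_i}h\Big).
$$
For a functional of the form (1.1), define
$$
T_n=c+\frac an\sum_{i=1}^nY_i+\int_{\{\nabla v_n\ne0\}}f\Big(-\frac{\nabla v_n}{|\nabla v_n|}\Big)|\nabla v_n|\,dx. \tag{2.3}
$$

We also need an estimator of the set itself. By (F5) and the separability of $L^1\times\mathbb R$, there is a strictly dense sequence of polyhedral sets $A_1,A_2,\dots$ in $\mathcal G_P$. Let $\widehat G_n$ be the first of $A_1,\dots,A_n$ that minimizes
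$$
\|\mathbb I_{A_j}-v_n\|_1+\big|P(A_j)-\|\nabla v_n\|_1\big|.
$$

**Proposition 2.5.** *For every $G\in\mathcal G_P$, almost surely, $\widehat G_n\to G$ strictly, and (2.3) converges to (1.1) for every continuous $f$.*

*Proof.* The mean $\bar v_n=\mathbb Ev_n$ is a mollification of $\mathbb I_G$, so it converges strictly to $\mathbb I_G$. Let $\xi_n=\|\nabla v_n-\nabla\bar v_n\|_1$. The Cauchy–Schwarz inequality gives $\mathbb E\xi_n=O((nh^{d+2})^{-1/2})\to0$.

Replacing one observation changes $\xi_n$ by $O(1/(nh))$. By the bounded differences inequality [20], for each $s>0$ the probability that $\xi_n>\mathbb E\xi_n+s$ is exponentially small in $nh^2$. Thus $\xi_n\to0$ almost surely, and Poincaré's inequality gives $\|v_n-\bar v_n\|_1\to0$.

Hence $v_n\to\mathbb I_G$ strictly, almost surely. The first assertion follows from the density of the $A_j$, and the second from (F5). □

## 3. The estimable functionals

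**Theorem 3.1.** *Let $d\ge2$, let $\mathcal G$ be one of $\mathcal G_M,\mathcal G_H,\mathcal G_P$, and let $\Phi:\mathcal G\to\mathbb R$ be local and translation invariant. The following are equivalent.*

*(a) $\Phi$ is estimable on $\mathcal G$.*

*(b) Some estimator converges almost surely to $\Phi(G)$ for every $G\in\mathcal G$.*

*(c) $\Phi$ is continuous on $\mathcal G$ under strict convergence.*

*(d) $\Phi$ has the form (1.1), with $a,c\in\mathbb R$ and $f$ continuous on the unit sphere.*

**Corollary 3.2.** *Let $\Phi:\mathcal G\to\mathbb R$ be local, translation invariant and estimable on $\mathcal G$.*

*(a) If $\Phi$ is invariant under rigid motions, then $\Phi=c+a\mu+bP$ for some constants $a,b,c$.*

*(b) If $\Phi$ equals surface area on polyhedral sets, then $\Phi=P$.*

*Proof of the corollary.* (a) For a set of small diameter, average (1.1) over its rotations. This shows that the surface integral is $bP(G)$, where $b$ is the mean of $f$. Both expressions are homogeneous of degree $d-1$, so they agree for all $G$. Part (b) follows from Theorem 3.1(c) and (F5). □

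In the theorem, (d) implies (c) by (F5). If (c) holds, $\Phi(\widehat G_n)$ is strongly consistent by Proposition 2.5, which gives (b). Clearly (b) implies (a).

It remains to deduce (d) from (a). In Sections 3.1–3.4 we assume that $\Phi$ is local, translation invariant and estimable. Subtracting a constant, we also assume $\Phi(\emptyset)=0$. We first bound $\Phi$ on small sets, and then establish (1.1) for polyhedral, piecewise smooth and general sets in turn.

### 3.1. Small sets

Let $T_n$ be a consistent estimator. For any Borel set $E\subset\Omega$, put $\psi_n(E)=\mathbb E_E\arctan T_n$. Using the same sample points for two sets gives
$$
|\psi_n(E)-\psi_n(F)|\le\pi n\,\mu(E\triangle F),\qquad\text{while}\qquad
\psi_n(G)\to\arctan\Phi(G)\quad(G\in\mathcal G). \tag{3.1}
$$
Baire's theorem on pointwise limits of continuous functions now yields the following.

**Lemma 3.3.** *Let $x\mapsto G_x\in\mathcal G$ be continuous in measure on a nonempty complete metric space. Then $x\mapsto\Phi(G_x)$ is Borel and has a point of continuity.*

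For $m\ge1$, let $\mathcal U_m(t)$ consist of the sets that lie in a translate of $[0,t]^d$ and whose boundary is covered by $m$ sheets. Let $\mathcal U_0(t)$ consist of the sets that lie in such a cube and have perimeter at most $t^{d-1}$.

**Lemma 3.4.** *For each $m\ge1$, we have $\sup_{\mathcal U_m(t)}|\Phi|=O(t^{d-1})$ as $t\to0$. If $\mathcal G=\mathcal G_P$, this also holds for $m=0$.*

*Proof.* Suppose not, and put $s_k=8^{-k}$. We can choose $t_k\le s_k/2$ and $U_k\in\mathcal U_m(t_k)$ such that
$$
N_k|\Phi(U_k)|\ge1,\qquad N_k=\lfloor s_k/2t_k\rfloor^{d-1}.
$$
Let $p$ be the centre of $\Omega$. Arrange $N_k$ translates of $U_k$, with spacing $2t_k$, in the slab
$$
p+(2s_k,0,\dots,0)+[0,s_k]^{d-1}\times[0,t_k],
$$
and call their union $V_k$. Each slab is at positive distance from the union of the others. For $\omega\in\{0,1\}^{\mathbb N}$, let $G_\omega=\bigcup_{\omega_k=1}V_k$.

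We check that $G_\omega\in\mathcal G$. If $m=0$, then $P(G_\omega)\le\sum s_k^{d-1}<\infty$. If $m\ge1$, then
$$
\mu(B(\partial V_k,\epsilon))\le Cm\,\epsilon s_k^{d-1}\qquad(\epsilon\le s_k).
$$
For $\epsilon\le t_k$ this follows by summing over the copies of $U_k$, and for $\epsilon>t_k$ by considering the whole slab. The slabs with $s_k<\epsilon$ lie in $B(p,C\epsilon)$. Therefore $p$ and the sets $\partial V_k$ with $k>j$ contribute at most $Cm\epsilon\sum_{k>j}s_k^{d-1}+C\epsilon^d$ to $\mu(B(\partial G_\omega,\epsilon))$. Divide by $2\epsilon$, and let $\epsilon\to0$ and then $j\to\infty$. We obtain $L_0(G_\omega)=\sum\omega_kL_0(V_k)<\infty$.

The map $\omega\mapsto G_\omega$ is continuous in measure. By locality and invariance, flipping $\omega_k$ changes $\Phi(G_\omega)$ by $\pm N_k\Phi(U_k)$. So $\omega\mapsto\Phi(G_\omega)$ is nowhere continuous, contrary to Lemma 3.3. □

**Lemma 3.5.** *For each $m\ge1$ there are $C_m,t_m>0$ with the following property. Let $E,E'\in\mathcal G$ be tame, and let $E\triangle E'$ be covered by $N$ cubes of a grid of mesh $t\le t_m$, in any orientation. Suppose that in each concentric closed cube of side $2t$, the set $\partial E\cup\partial E'$ is covered by $m$ sheets. Then*
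$$
|\Phi(E)-\Phi(E')|\le C_mNt^{d-1}.
$$

*Proof.* Pass from $E$ to $E'$ one cube at a time. By locality, the increment at each step is unchanged if both sets are intersected with the doubled cube. The two intersections belong to $\mathcal U_{m+4d}(2\sqrt d\,t)$, so Lemma 3.4 applies. □

### 3.2. Polyhedral sets

Let $S_G$ be the image under $\nu_G$ of the restriction of $\mathcal H$ to $\partial^*G$. For polyhedral $G$ this measure has finite support.

**Proposition 3.6.** *There are $a\in\mathbb R$ and a real function $f$ on the sphere such that, for all polyhedral $G\in\mathcal G$,*
$$
\Phi(G)=a\mu(G)+\int f\,dS_G. \tag{3.2}
$$

*Proof.* Write $G_{s,s'}=G\cap\{s<x_1<s'\}$. Locality gives
$$
\Phi(G_{-\infty,s+2t})-\Phi(G_{-\infty,s+t})=\Phi(G_{s,s+2t})-\Phi(G_{s,s+t}).
$$
When $s$ runs through a translate of $t\mathbb Z$, the left-hand sides sum to $\Phi(G)$. Repeating this in the other coordinates gives, for small $t$ and every $x$,
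$$
\Phi(G)=\sum_{z\in\mathbb Z^d}\Lambda_t(G-x-tz),\qquad
\Lambda_t(A)=\sum_{j\in\{1,2\}^d}(-1)^{j_1+\dots+j_d}\,\Phi\Big(A\cap\prod_{i=1}^d[0,j_it]\Big).
$$
If finitely many hyperplanes cover $\partial A$, then $x\mapsto\Lambda_t(A-x)$ is Borel by Lemma 3.3 and uniformly $O(t^{d-1})$ by Lemma 3.4. Put
$$
a_t=t^{-d}\Lambda_t(\mathbb R^d),\qquad q_t(A,x)=t^{-d}\Lambda_t(A-x)-a_t\mathbb I_A(x).
$$
Averaging over $x\in[0,t]^d$, we get
$$
\Phi(G)=a_t\mu(G)+\int_{\mathbb R^d}q_t(G,x)\,dx.
$$
The integrand is $O(1/t)$, is determined by $G\cap B(x,Rt)$ with $R=2\sqrt d$, and vanishes a.e. outside $B(\partial G,Rt)$.

For the half-space $\Pi_u=\{x\cdot u\le0\}$, the function $q_t(\Pi_u,x)$ depends on $x$ only through $x\cdot u$. Set
$$
f_t(u)=\int_{-Rt}^{Rt}q_t(\Pi_u,su)\,ds=O(1).
$$
Cover $\partial G$ by finitely many distinct hyperplanes, and let $\Sigma$ be the union of their pairwise intersections. For a sufficiently large $C$ and small $t$, every $y\in\partial G\setminus B(\Sigma,Ct)$ has the property that $G$ coincides with a half-space in $B(y,3Rt)$. The normal segments of half-length $Rt$ centred at these points are disjoint. They cover $B(\partial G,Rt)$ up to volume $O(t^2)$, and their centres cover $\partial G$ up to area $O(t)$. Integrating along them gives
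$$
\Phi(G)=a_t\mu(G)+\int f_t\,dS_G+O(t).
$$

Consider the vector space of pairs $(v,S)$, with $v\in\mathbb R$ and $S$ a finitely supported signed measure on the sphere. The pairs for which $a_tv+\int f_t\,dS$ converges as $t\to0$ form a subspace containing every $(\mu(G),S_G)$. The limit is linear on this subspace. Any linear extension to the whole space has the form $av+\int f\,dS$, which proves (3.2). □

### 3.3. Piecewise smooth sets

For each unit vector $u$, fix orthonormal coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ with last axis $u$. In these coordinates put
$$
I_r=[-r/2,r/2]^{d-1},\qquad Q_r=I_r\times[-r/2,r/2],\qquad A_r(g)=\{(y,z)\in Q_{2r}:z\le g(y)\}.
$$
Let $g^\flat$ equal $0$ on $I_r$ and $g$ elsewhere.

**Lemma 3.7.** *For every $u$ and $\eta>0$ there is $\delta=\delta(u,\eta)>0$ such that*
$$
|\Phi(A_r(g))-\Phi(A_r(g^\flat))|\le\eta r^{d-1}
$$
*whenever $r\le\delta$, $g(0)=0$ and $g$ is $\delta$-Lipschitz.*

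*Proof. Step 1.* Let $b_k$ be $\lambda_k$-Lipschitz and vanish outside $I_{r_k}$, where $\lambda_k,r_k>0$ tend to zero. We show that
$$
\Delta_k:=\Phi(A_{r_k}(b_k))-\Phi(A_{r_k}(0))=o(r_k^{d-1}). \tag{3.3}
$$

Place the origin at the centre of $\Omega$ and fix a small $R>0$. Let $\mathcal F$ be the family of 1-Lipschitz functions $h:I_R\to(-R,R)$ that are locally constant on some open subset of $I_R$ of measure greater than $R^{d-1}/2$. For $h$ in the uniform closure $\overline{\mathcal F}$, the set
$$
G_h=\{y\in I_R,\ -2R\le z\le h(y)\}
$$
is a tame member of $\mathcal G$.

Fix $\gamma>0$. By Lemma 3.3, $h\mapsto\Phi(G_h)$ has a continuity point in $\overline{\mathcal F}$. Choosing $h\in\mathcal F$ near that point, we obtain
$$
|\Phi(G_{h'})-\Phi(G_h)|\le\gamma\quad\text{for all }h'\in\overline{\mathcal F}\text{ sufficiently close to }h. \tag{3.4}
$$
Let $O$ be an open set of measure $|O|>R^{d-1}/2$ on which $h$ is locally constant. Tile $\mathbb R^{d-1}$ by translates of $I_{2r_k}$, and keep the $N_k$ tiles contained in $O$. For large $k$, we have $N_k(2r_k)^{d-1}\ge R^{d-1}/2$. Let $w_k$ be the sum of the translates of $b_k$ centred at these tiles. Then $w_k\to0$ uniformly. Adding one translate at a time and using locality gives
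$$
\Phi(G_{h+w_k})-\Phi(G_h)=N_k\Delta_k.
$$

We claim that $h+w_k\in\overline{\mathcal F}$ for large $k$. For $\tau>0$ and $s\in[0,\tau]$, define
$$
J_s=s+[0,\lambda_k\tau]+\tau\mathbb Z,\qquad \sigma(v)=\lambda_k^{-1}\int_0^v\mathbb I_{J_s}(v')\,dv'.
$$
Then $\sigma(0)=0$ and $|\sigma(v)-v|\le\tau$. The function $\sigma\circ w_k$ is 1-Lipschitz and is supported in the tiles, where $\nabla h=0$. So $h+\sigma\circ w_k$ is 1-Lipschitz. It is locally constant on the open set $\{y\in O:w_k(y)\notin J_s\}$, whose measure averaged over $s$ is $(1-\lambda_k)|O|$. For large $k$, small $\tau$ and a suitable $s$, it therefore belongs to $\mathcal F$. Letting $\tau\to0$ proves the claim.

Now (3.4) gives $|\Delta_k|\le\gamma/N_k\le2^d\gamma(r_k/R)^{d-1}$ for large $k$. Since $\gamma$ was arbitrary, (3.3) follows.

*Step 2.* Fix $\kappa\in(0,1/4)$. Let $\chi:\mathbb R^{d-1}\to[0,1]$ be $(\kappa r)^{-1}$-Lipschitz, equal to $0$ within distance $\kappa r$ of $\partial I_r$, and equal to $1$ beyond distance $2\kappa r$. Write $\chi g=g_1+g_2$, where $g_1=\chi g\,\mathbb I_{I_r}$. On $I_{2r}$, the functions $g_1$, $g_2$ and $\chi g$ have Lipschitz constant at most $\delta(1+\sqrt d/\kappa)$. Take $\delta$ so small that this is at most $1$. Then $|g|\le\kappa r$ on $I_{2r}$.

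The sets $A_r(g)\triangle A_r(\chi g)$ and $A_r(g^\flat)\triangle A_r(g_2)$ lie within distance $3\kappa r$ of $\partial I_r\times\{0\}$. They are covered by $C\kappa^{2-d}$ grid cubes of side $\kappa r$, and the number of sheets involved depends only on $d$. By Lemma 3.5, each of these two modifications changes $\Phi$ by at most $C\kappa r^{d-1}$. Locality also gives
$$
\Phi(A_r(\chi g))-\Phi(A_r(g_2))=\Phi(A_r(g_1))-\Phi(A_r(0)).
$$
Choose $\kappa$ with $2C\kappa\le\eta/2$. By Step 1, the last difference is at most $\eta r^{d-1}/2$ in absolute value once $\delta$ is small enough. □

**Proposition 3.8.** *Every function $f$ satisfying (3.2) on polyhedral sets is continuous, and (3.2) then holds for all piecewise smooth members of $\mathcal G$.*

*Proof.* Fix $u$ and $\eta$. Apply Lemma 3.7 with $r=\delta$ and $g(y)=\xi\cdot y$, for small $\xi$. The polyhedral sets $A_r(g)$ and $A_r(g^\flat)$ have equal volume. Passing from the first to the second replaces a face with normal $u_\xi=(-\xi,1)/\sqrt{1+|\xi|^2}$ by a face with normal $u$. It also creates walls of total area $O(|\xi|)$, whose normals belong to a fixed finite set. Hence (3.2) gives
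$$
\limsup_{\xi\to0}\big|\sqrt{1+|\xi|^2}\,f(u_\xi)-f(u)\big|\le\eta.
$$
So $f$ is continuous.

By Proposition 2.5, the functional
$$
D(G)=\Phi(G)-a\mu(G)-\int f\,dS_G \tag{3.5}
$$
is estimable on $\mathcal G$. It is local and translation invariant, and it vanishes on polyhedral sets. The preceding lemmas apply to it.

Let $E\in\mathcal G$ be piecewise smooth, with $\partial E$ covered by $m$ sheets, and fix a small $\eta>0$. For $\mathcal H$-almost every $x\in\partial E$, use the coordinates of the outer normal $u$ at $x$. For all small $r$, the cube $x+Q_{2r}$ lies in $\Omega$ and meets $E$ in a set $x+A_r(g)$. Here $g(0)=0$ and $g$ has Lipschitz constant at most $\min\{\eta,\delta(u,\eta)\}$. In particular $r^{d-1}\le\mathcal H(\partial E\cap(x+Q_r))$.

Vitali's theorem for Hausdorff measures ([10], Thm. 1.10) selects a disjoint sequence of the closed cubes $x+Q_r$ such that either $\sum r_i^{d-1}=\infty$ or the cubes cover $\mathcal H$-almost all of $\partial E$. The first alternative is excluded by the last inequality. We thus obtain finitely many disjoint cubes $Q^i$ with
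$$
\sum r_i^{d-1}\le\mathcal H(\partial E),\qquad \mathcal H\Big(\partial E\setminus\bigcup Q^i\Big)\le\eta.
$$
Replace $g$ by $g^\flat$ in each $Q^i$, and call the resulting set $E^\flat$. Locality and Lemma 3.7 give $|D(E)-D(E^\flat)|\le\eta\mathcal H(\partial E)$.

The compact set $\Sigma=\partial E^\flat\setminus\bigcup\operatorname{int}Q^i$ is covered by $\partial E\setminus\bigcup Q^i$ and by walls of height at most $C\eta r_i$ on the sides of the cubes. Hence $\mathcal H(\Sigma)\le C\eta$. By (F3), for small $t$ at most $C\eta t^{1-d}$ closed grid cubes of side $t$ meet $\Sigma$. Removing these cubes from $E^\flat$ leaves a polyhedral set.

For small $t$, each doubled grid cube meets at most one $Q^i$. Lemma 3.5 therefore applies with $m+4d$ sheets, and gives $|D(E^\flat)|\le C\eta$ with $C$ independent of $\eta$. Thus $D(E)=0$. □

### 3.4. General sets

Fix a nonempty $G\in\mathcal G$, and let $K_i\subset\Gamma_i$ be as in (F1). Only countably many hyperplanes parallel to a given one meet some $\Gamma_i$ in positive $\mathcal H$-measure. We can therefore fix a dyadic system whose hyperplanes all meet every $\Gamma_i$ in $\mathcal H$-null sets. All grids in this subsection belong to that system.

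Call a dyadic set $W$ *$\delta$-admissible* if the following conditions hold:

- $W\subset B(\partial G,\delta)$ and $P(W)\le\delta$;
- $W\cap\partial G=\emptyset$, when $\mathcal G$ is $\mathcal G_M$ or $\mathcal G_H$;
- $e(\partial W\mid\partial G)\le\delta$, when $\mathcal G=\mathcal G_M$.

The next two lemmas show that admissible modifications hardly change $D(G)$, although they can bring $G$ arbitrarily close in measure to a fixed piecewise smooth set.

**Lemma 3.9.** *Let $W\subset\Omega$ be dyadic.*

*(a) If $\mathcal G$ is $\mathcal G_M$ or $\mathcal G_H$ and $W\cap\partial G=\emptyset$, then $G\triangle W\in\mathcal G$ and $D(G\triangle W)=D(G)$.*

*(b) If $\mathcal G=\mathcal G_P$, then $D(G\triangle W)\to D(G)$ as $P(W)\to0$.*

*Proof.* (a) The boundary of $G\triangle W$ is the disjoint union of the compact sets $\partial G$ and $\partial W$, so $G\triangle W\in\mathcal G$. For small $t$, the sets $G$ and $M_tG$ coincide near $W$. Hence
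$$
D(G\triangle W)-D(G)=D(M_tG\triangle W)-D(M_tG)=0.
$$

(b) Cover $W$ by the cubes $Q_j$ of Lemma 2.2(a), and put
$$
p_j=P(G;\operatorname{int}Q_j)+P(W;\operatorname{int}Q_j)+\ell_j^{d-1}.
$$
By Lemma 2.2, with $F=\partial^*G$, we have $\sum p_j\to0$ as $P(W)\to0$.

Let $E_j=G\triangle(W\cap\bigcup_{i\le j}Q_i)$. If $Q_j^+$ is a slightly larger open cube concentric with $Q_j$, then locality gives
$$
D(E_j)-D(E_{j-1})=D(E_j\cap Q_j^+)-D(E_{j-1}\cap Q_j^+).
$$
Inside $Q_j$ these sets agree with $G\triangle W$ and $G$ respectively, and their perimeter on $\partial Q_j$ is at most $2d\ell_j^{d-1}$. So if $Q_j^+$ is close enough to $Q_j$, both intersections belong to $\mathcal U_0(t)$ with $t^{d-1}=Cp_j$. For small $P(W)$, Lemma 3.4 gives $|D(G\triangle W)-D(G)|\le C\sum p_j$. □

The following approximation is related to those of Quentin de Gromard [23] and Schmidt [24]. We need in addition to control the parallel volumes at every scale.

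**Lemma 3.10.** *For every $\delta>0$ there is a set $U$, with $\mu(U)\le\delta$ and $\operatorname{spt}U\subset B(\partial G,\delta)$, such that*

*(a) $G\triangle U\triangle W$ is piecewise smooth for every dyadic $W$;*

*(b) $U$ is a limit in measure of $\delta$-admissible sets.*

*Proof.* Let $\beta>0$ be small. In this proof, $o(1)$ denotes a bound that depends only on $G$ and $\beta$ and tends to zero with $\beta$.

*Step 1: a piecewise smooth set.* Choose $K=K_1\cup\dots\cup K_q$ with $\mathcal H(\partial^*G\setminus K)\le\beta$. By Lemma 2.3(b), there is $\rho\le\beta$ such that the sets $B(K_i,2\rho)$ are disjoint and
$$
\Gamma=\bigcup_{i=1}^q\big(\Gamma_i\cap B(K_i,2\rho)\big)
$$
satisfies $\mathcal H(\Gamma\setminus K)\le\beta$ and $e(\Gamma\mid K)\le\beta$. Let $\lambda$ be the restriction of $\mathcal H$ to $(\partial^*G\cup\Gamma)\setminus K$. Its total mass is at most $2\beta$.

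Let $H_i$ be one side of $\Gamma_i$, and let $H_0=\emptyset$. At a point of $K_i$, the sets $G$ and $H_i$ blow up to half-spaces with the same boundary. So $G\triangle H_i$ has density $0$ or $1$ there, and (F1) gives
$$
P(G\triangle H_i;\cdot)\le\lambda\ \text{ on }B(K_i,2\rho),\qquad P(G;\cdot)\le\lambda\ \text{ off }K. \tag{3.6}
$$

Take a grid of mesh $t<\rho/(10\sqrt d)$. A closed grid cube has *type* $i\ge1$ if it meets $B(K_i,\rho)$, and type $0$ if it meets none of these sets. Cubes of different positive types are never adjacent. Define
$$
G'=H_i\triangle M_t(G\triangle H_i)\ \text{ on the cubes of type }i,\qquad U=G\triangle G'.
$$
In each cube, $G'$ is whichever of $H_i$ and its complement is closer to $G$. We have $\operatorname{spt}U\subset B(\partial G,2\rho)$.

For dyadic $W$, the boundary of $G'\triangle W$ is covered by the $q$ compact pieces of $\Gamma$ and finitely many dyadic hyperplanes. These closed sets have $\mathcal H$-null pairwise intersections, which proves (a).

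*Step 2: the new faces.* Away from $\Gamma$, the set $G'$ is locally a union of grid cubes. Call a grid face *new* if its relative interior meets $\partial G'\setminus\Gamma$. Then $\Gamma$ and the closed new faces cover $\partial G'$.

Let $R$ be the open box formed by the two cubes at a new face. We claim that
$$
t^{d-1}\le C\lambda(B(R,t)),\qquad R\cap(\partial G\cup\Gamma)\ne\emptyset. \tag{3.7}
$$
If both cubes have the same type $i\ge0$, exactly one of them belongs to $M_t(G\triangle H_i)$. Then (F2) and (3.6) give the claim.

Otherwise the types are $0$ and some $i\ge1$, and $B(R,t)\subset B(K_i,2\rho)\setminus K$. If $R$ contains a point $x\in\Gamma_i$, then
$$
t^{d-1}\le C\mathcal H(\Gamma_i\cap B(x,t))\le C\lambda(B(R,t)).
$$
If $R$ avoids $\Gamma_i$, then $G'$ is full on one cube and empty on the other, and agrees with $G$ on at least half of each. Now (F2), applied to $G$, and (3.6) give (3.7).

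By bounded overlap, the new faces have total area at most $C\beta$. At points of $K$ off the grid hyperplanes, hence at $\mathcal H$-almost all points of $K$, the set $U$ has density $0$ or $1$. So $\partial^*U$ is covered, up to a null set, by $(\partial^*G\cup\Gamma)\setminus K$ and the new faces. Consequently
$$
P(U)\le C\beta,\qquad \mu(U)\le o(1).
$$
If $\mathcal G=\mathcal G_M$, apply Lemma 2.3(a) with $F=\partial G\cup\Gamma$ to one cube at each new face. Together with (2.1) and $K\subset\partial G$, this gives
$$
e(\partial G'\mid\partial G)\le o(1). \tag{3.8}
$$

*Step 3: admissible approximations.* For a dyadic mesh $\tau\le t$, let $W_\tau=M_\tau U$. By Lemma 2.1, $W_\tau\to U$ in measure as $\tau\to0$, and $P(W_\tau)\le C\beta$. Also $W_\tau\subset B(\partial G,3\beta)$. For $\mathcal G=\mathcal G_P$ this proves (b), once $\beta$ is small enough.

In the other two cases, Lemma 2.2 with $F=\partial G$ gives $\mathcal H(\partial G\cap W_\tau)\le o(1)$. We can therefore cover the compact set $\partial G\cap W_\tau$ by finitely many open balls centred on it, with dyadic radii $r_j\le\tau$ and $\sum r_j^{d-1}\le o(1)$. For each ball, remove from $W_\tau$ the at most $3^d$ dyadic cubes of side $r_j$ that meet it. Let $W'_\tau$ be the closure of what remains. It is a dyadic set disjoint from $\partial G$, and
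$$
P(W'_\tau)\le o(1),\qquad \mu(W_\tau\setminus W'_\tau)\le C\tau\sum r_j^{d-1}.
$$
Hence $W'_\tau\to U$ in measure.

Finally, let $\mathcal G=\mathcal G_M$. Since $\partial U\subset\partial G\cup\partial G'$, Lemmas 2.1 and 2.3(a) and the bound (3.8) give $e(\partial W_\tau\mid\partial G\cup\partial G')\le o(1)$. Lemma 2.3(a) also applies to the removed cubes, with $F=\partial G$. By (2.1) and (3.8), we get $e(\partial W'_\tau\mid\partial G)\le o(1)$. Thus all the $W'_\tau$ are $\delta$-admissible when $\beta$ is small enough. □

*End of the proof of Theorem 3.1.* We must show that $D(G)=0$. Suppose not. Multiplying $D$ by a constant, we may assume $D(G)=2$. Let $\psi_n$ now be the functions (3.1) for a consistent estimator of $D$. They are continuous on the complete metric space of all Borel subsets of $\Omega$ modulo null sets.

Choose $\delta_0>0$ with $B(\partial G,\delta_0)\subset\Omega$. When $\mathcal G=\mathcal G_P$, require also that $D(G\triangle W)>1$ for all dyadic $W\subset\Omega$ with $P(W)\le\delta_0$; this is possible by Lemma 3.9(b). We construct $\delta_k$-admissible sets $W_k$, with $\delta_k\le2^{-k}\delta_0$, and open balls $\mathcal O_k$ in the metric space centred at
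$$
E_k=G\triangle W_1\triangle\dots\triangle W_k.
$$
By Lemma 3.9, any such choice gives $E_k\in\mathcal G$ and $D(E_k)>1$. Start with $E_0=G$ and any ball $\mathcal O_0$ about it. Let $B_1,B_2,\dots$ enumerate the open Euclidean balls with rational centre and radius that meet $\partial G$.

At stage $k$, choose $n_k\ge k$ with $\psi_{n_k}(E_{k-1})>\pi/4$. Put
$$
\mathcal O=\mathcal O_{k-1}\cap\{E:\psi_{n_k}(E)>\pi/4\}.
$$
If $\mathcal G\ne\mathcal G_P$, intersect $\mathcal O$ further with $\{E:0<\mu(E\cap B_k)<\mu(B_k)\}$. In that case $\partial G\subset\partial E_{k-1}$. So in all cases $\mathcal O$ is an open neighbourhood of $E_{k-1}$.

Choose $\delta_k\le2^{-k}\delta_0$ so small that $\mathcal O$ contains the closed $\delta_k$-ball about $E_{k-1}$. If $\mathcal G\ne\mathcal G_P$, require also that $B(\partial G,\delta_k)$ avoid $W_1,\dots,W_{k-1}$. Take $U$ from Lemma 3.10 with $\delta=\delta_k$. The set $E_{k-1}\triangle U$ lies in $\mathcal O$ and is piecewise smooth, so $D$ vanishes on it by Proposition 3.8. Choose $n'_k\ge k$ with $\psi_{n'_k}(E_{k-1}\triangle U)<\pi/8$.

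Next choose a $\delta_k$-admissible $W_k$ so close to $U$ that $E_k$ belongs to the open set $\mathcal O\cap\{\psi_{n'_k}<\pi/8\}$. Let $\mathcal O_k$ be a ball about $E_k$, of radius at most $2^{-k}$, whose closure lies in this open set.

The $E_k$ converge to a set $E_\infty$ that belongs to the closure of every $\mathcal O_k$. Therefore
$$
\psi_{n_k}(E_\infty)>\pi/4,\qquad\psi_{n'_k}(E_\infty)<\pi/8\qquad\text{for all }k.
$$
This contradicts (3.1), provided that $E_\infty\in\mathcal G$. Its support lies in $\operatorname{spt}G\cup B(\partial G,\delta_0)\subset\Omega$. Lower semicontinuity gives $P(E_\infty)\le P(G)+\delta_0$, which settles the case $\mathcal G_P$.

In the other two cases, the conditions on the balls $B_k$ give $\partial G\subset\partial E_\infty$. The $W_k$ are disjoint compact sets, and they form a locally finite family away from $\partial G$. Hence
$$
\partial E_\infty=\partial G\cup\bigcup_k\partial W_k.
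$$
It follows that $\mathcal H(\partial E_\infty)\le\mathcal H(\partial G)+\delta_0$, which settles the case $\mathcal G_H$. For $\mathcal G_M$, admissibility gives
$$
0\le\mu(B(\partial E_\infty,\epsilon))-\mu(B(\partial E_k,\epsilon))\le\epsilon\sum_{j>k}\delta_j\qquad(0<\epsilon\le1).
$$
So the quotients defining $L_0(E_k)$ converge, uniformly in $\epsilon$, to the quotient for $E_\infty$. Each of them has a finite limit as $\epsilon\to0$. Therefore $L_0(E_\infty)$ exists and is finite. □

### 3.5. Examples

**A boundary that carries no perimeter.** Let $J=[1/3,2/3]^{d-1}$, and let $N$ be a compact nowhere dense subset of the interior of $J$ with positive measure. Put
$$
G=\big\{(y,z):\ y\in J,\ \ 0\le z-\tfrac12\le\min\{\tfrac14,\operatorname{dist}(y,N)\}\big\}.
$$
This set is tame, and $N\times\{1/2\}\subset\partial G$. If $y$ is a density point of $N$, then $G$ has density zero at $(y,1/2)$. By (F1) and (F3),
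$$
L_0(G)=\mathcal H(\partial G)>P(G).
$$
Corollary 3.2(b) shows that neither $L_0(G)$ nor $\mathcal H(\partial G)$ is estimable on $\mathcal G_M$. In particular, no choice of smoothing parameters, even a data-dependent one, makes the estimator of [6] universally consistent.

**The facets.** The flat area $\sum_\Pi\mathcal H(\Pi\cap\partial^*G)$, summed over all hyperplanes $\Pi$, is local, motion invariant and at most $P(G)$. It equals surface area on polyhedra but vanishes on balls. It is therefore not estimable on any of the three classes, although it depends only on the reduced boundary.

**The distribution of normals.** All the tensors $\int\nu^{\otimes k}\,dS_G(\nu)$ are strongly consistently estimated by (2.3), coordinate by coordinate. In contrast, let $A$ be a nonempty proper Borel subset of the sphere. The area $S_G(A)$ of the part of the boundary with normal in $A$ is not estimable on $\mathcal G$, since Proposition 3.8 would force $\mathbb I_A$ to be continuous.

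**The lower intrinsic volumes.** On a union of $N$ disjoint closed axis-parallel cubes of side $t$, the $k$th intrinsic volume is $\binom dkNt^k$. Formula (1.1) gives $c+N(at^d+bt^{d-1})$ for some $b$. So for $k\le d-2$, which includes the Euler characteristic, no local, translation invariant extension to $\mathcal G$ is estimable.

## 4. Final remarks and open problems

**Other designs.** A sample drawn inside $G$ can be simulated from our data by keeping the points with $Y_i=1$. Labels flipped at random with a known probability can be simulated too. Hence a local, translation invariant functional that is estimable on $\mathcal G$ under either of these designs must also have the form (1.1). This argument does not cover stereological designs, in which whole sections of $G$ are observed.

**Smaller classes of sets.** Lemma 3.4 uses sets with infinitely many components, and it is this lemma that excludes the lower intrinsic volumes. We do not know the analogue of Theorem 3.1 for Lipschitz domains or for the doubly standard sets of [7]. Such a result would identify exactly which further quantities each shape assumption makes estimable.

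**Dependence on position.** Translation invariance is used to repeat a small defect many times. Without it, the estimable local functionals include surface integrals with continuous integrands that depend on position, as in [15]. Their complete description remains open.
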